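\documentclass[aps,pra,onecolumn,a4paper,nofootinbib]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\openone}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{The Regularized Entanglement of Purification Bounds \protect\\
the Cost of One Approximate Copy (Up to a Square)}
\author{Claude}
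\date{Autonomous unpublished manuscript}


\begin{abstract}
The entanglement of purification is not additive, so a bipartite state can be
cheaper to prepare in bulk than its single-copy value suggests. We prove a limit
on such savings that does not depend on the dimension. For every
finite-dimensional state $\rho$ and $0<\e<1$, one copy can be prepared with
fidelity $1-\e$, by local operations alone, from a shared state of
$O\bigl((1+E_P^\infty(\rho))^2/\e^2\bigr)$ qubits, where $E_P^\infty$ is the
regularized entanglement of purification. The bound even holds with $E_P^\infty$
replaced by an additive lower bound on it. For local dimension $d$ it implies
$E_P=O\bigl([(1+E_P^\infty)\log d]^{2/3}\bigr)$.

We then prove a direct product theorem with the same quadratic loss: if $n$ copies
can be prepared from $nR$ qubits with fidelity at least $4e^{-\e^2n/576}$, then one
copy can be prepared with fidelity $1-\e$ from $O\bigl((1+R)^2/\e^2\bigr)$ qubits.
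Corresponding statements follow for unassisted visible compression of mixed states
and for approximate positive semidefinite rank.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Two parties who want to create a correlated state by local operations must share
something beforehand. Terhal \emph{et al.}~\cite{THLD} asked how much entanglement
this takes when classical communication and shared randomness are not free, and
were led to the following measure of total correlation. (All systems in this paper
are finite-dimensional. Logarithms are natural, so sizes in qubits differ from ours
by a constant factor.)

\begin{definition}
  The \emph{entanglement of purification} of a state $\rho_{AB}$ and its
  \emph{regularization} are
  \[
    E_P(\rho):=\min_\varphi S(AA')_\varphi,\qquad
    E_P^\infty(\rho):=\lim_{n\to\infty}\frac1n E_P(\rho^{\ox n}),
  \]
  where $\ket\varphi_{AA'BB'}$ ranges over the purifications of $\rho$.
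\end{definition}

The regularization is the quantity with an operational meaning. It is the
entanglement cost of $\rho$ under a vanishing rate of communication~\cite{THLD}. It
also gives the optimal rate of visible compression for a source of mixed
states~\cite{Hayashi}, and the rate of quantum communication needed to simulate a
channel on a tensor power input without prior entanglement~\cite{QRST}.

Chen and Winter~\cite{ChenWinter} proved that $E_P^\infty(\rho)-S(\rho)$ is convex,
and inferred from numerical data that $E_P^\infty<E_P$ for some two-qubit Werner
states. Rigorous proofs of non-additivity were given recently by
Krohn-Grimberghe~\cite{KG} and by Baghali Khanian and Negari~\cite{BKN}. This raises
the question of how much a single copy tells us about the cost at all. Could there
be states with $E_P^\infty\leq1$ of which even one approximate copy needs
arbitrarily many shared qubits?

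To make this precise, let $\cS_r$ be the set of states on $AB$ that have a
purification of Schmidt rank at most $r$ across $AA':BB'$. These are the states
obtainable by local channels from a state on $\CC^r\ox\CC^r$. Write
$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity.

\begin{definition}
  For $0<\e<1$, the \emph{single-copy cost} of $\rho$ is
  \[
    Q_\e(\rho):=\min\{\log r: F_r(\rho)\geq1-\e\},\quad\text{where}\quad
    F_r(\rho):=\max_{\sigma\in\cS_r}F(\rho,\sigma).
  \]
\end{definition}

Up to rounding and conventions, this is the approximate correlation complexity of
Jain, Shi, Wei and Zhang~\cite{JSWZ} (see also~\cite{ASTVW}). It also equals the
two-way quantum communication needed to prepare $\rho$ approximately from a product
state~\cite{JSWZ}. By Uhlmann's theorem, $F_r(\rho)$ is the largest weight that a
purification of $\rho$ can put on $r$ of its Schmidt terms. The weight outside the
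$r$ largest terms is at most $S(AA')/\log(r+1)$, so
\begin{equation}
  \label{eq:markov}
  Q_\e(\rho)\leq\frac{E_P(\rho)}{\e}.
\end{equation}
Additivity would have let us write $E_P^\infty$ on the right. Our main result is
that we still may, at the price of a square: with a universal constant $C$,
\begin{equation}
  \label{eq:main}
  Q_\e(\rho)\leq C\left(\frac{1+E_P^\infty(\rho)}{\e}\right)^2 .
\end{equation}

In the language of complexity theory, Eq.~(\ref{eq:main}) is a direct sum theorem
with quadratic loss. Such theorems are usually proved by compressing a protocol down
to an additive information quantity. For quantum messages this can be done when
entanglement is free~\cite{JRS05}. Without entanglement, compression to the Holevo
information is impossible in general~\cite{JRS03,BHN}. To our knowledge, no
dimension-independent bound on $Q_\e$ by any function of $E_P^\infty$ and $\e$ was
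known.

\begin{remark}
  \label{rem:sym}
  The familiar lower bounds on $E_P^\infty$ cannot be used to prove
  Eq.~(\ref{eq:main}). Half the mutual information, the entanglement
  cost~\cite{THLD}, and half the R\'enyi-$2$ reflected entropy~\cite{AFLR} are all
  bounded by constants for the maximally mixed state on the symmetric subspace of
  $\CC^d\ox\CC^d$. That state has $E_P=\log d$~\cite{CW05}, so its $Q_{1/4}$ is
  unbounded, by Eq.~(\ref{eq:EPQ}) below.
\end{remark}

In Section~\ref{sec:single} we define an additive lower bound $J$ on $E_P^\infty$
and show how to prepare an approximate copy of $\rho$ at a cost quadratic in $J$.
This gives Eq.~(\ref{eq:main}), and a bound on $E_P$ itself in terms of $E_P^\infty$
and the dimension. In Section~\ref{sec:product} we show that an $n$-copy preparation
yields a single-copy one even when its fidelity is exponentially small, provided the
exponent is small enough, and we apply this to visible compression.
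Section~\ref{sec:conclusion} lists what remains open.

\section{An additive quantity that bounds the single-copy cost}
\label{sec:single}
Instead of the entanglement of a purification, we measure how much each laboratory
as a whole knows about the output of the other:
\begin{equation}
  \label{eq:J}
  J(\rho):=\frac14\inf_\varphi\bigl[I(A:BB')_\varphi+I(B:AA')_\varphi\bigr].
\end{equation}
The infimum is over all purifications of $\rho$, with $A'$ and $B'$ of any finite
dimension. For classical outputs, mutual informations of this kind were studied as a
measure of cryptographic leakage by Salvail, Schaffner and
Sot\'akov\'a~\cite{SSS}.

\begin{theorem}
  \label{thm:main}
  The function $J$ is additive on tensor products, and $J\leq E_P^\infty$. There is
  a universal constant $C$ such that, for every state $\rho_{AB}$ and every
  $0<\e<1$,
  \[
    Q_\e(\rho)\leq C\left(\frac{1+J(\rho)}{\e}\right)^2 .
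  \]
\end{theorem}

A purification that nearly attains $J$ may be arbitrarily entangled, so we cannot
simply truncate it. We will instead start from a product vector and apply a
polynomial in an operator $H$ that couples the two sides. The information
$I(A:BB')$ bounds the degree of the polynomial. Three lemmas will show that each
application of $H$ creates little entanglement. Replacing a state of small entropy
deficit by a Gibbs state, and that by a low-degree polynomial, is an idea we take
from the work of Lee, Raghavendra and Steurer on semidefinite
relaxations~\cite{LRS}. Bounding entanglement by the degree of a polynomial is
familiar from proofs of area laws~\cite{AKLV}.

We use the purified distance $P=\sqrt{1-F}$. It is a metric, contracts under
channels, and satisfies $P(\rho,\sigma)^2\leq\|\rho-\sigma\|_1$. It is at most the
norm distance between any two purifications. Subscripts on a vector denote its
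marginals.

Until the end of the proof of Theorem~\ref{thm:main}, fix a purification
$\ket\varphi$ of $\rho$ and a number $0<\delta\leq\frac18$, and put
\[
  c:=1+I(A:BB')_\varphi+I(B:AA')_\varphi,\qquad x:=c/\delta,\qquad M:=BB'.
\]
We restrict $B$ to the support of $\rho_B$, so that $\rho_B$ is invertible. We also
enlarge $B'$, if necessary, so that $|B'|\geq|AA'B|$.

\begin{lemma}
  \label{lem:projector}
  There is a projector $\Pi$ on $M$ with
  \[
    \bra\varphi\Pi\ket\varphi\geq1-4\delta
    \quad\text{and}\quad
    \tr_B\bigl[\rho_B^{-1/2}\,\Pi\,\rho_B^{-1/2}\bigr]\leq e^{2x}\1_{B'}.
  \]
\end{lemma}
\begin{proof}
We use the substate theorem of Jain, Radhakrishnan and Sen~\cite{JRS09}, in the form
that follows from~\cite[Theorem~1]{JainNayak}: if the relative entropy
$D(\omega\|\tau)$ of two states is finite, then some state $\omega'$ satisfies
$F(\omega,\omega')\geq1-\delta$ and
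$\omega'\leq(1-\delta)^{-1}e^{(D(\omega\|\tau)+1)/\delta}\,\tau$.

Write $L=AA'$ and apply this to $\omega=\varphi_{LB}$ and
$\tau=\varphi_L\ox\rho_B$. By Uhlmann's theorem we get a unit vector
$\ket{\varphi'}$ on $LM$ with
\[
  |\langle\varphi|\varphi'\rangle|^2\geq1-\delta,\qquad
  \varphi'_{LB}\leq2e^x\,\varphi_L\ox\rho_B .
\]
Let $\ket\gamma=\varphi_L^{-1/2}\ket{\varphi'}$, with the inverse taken on the
support, so that $\ket{\varphi'}=\varphi_L^{1/2}\ket\gamma$. The vector
$\rho_B^{-1/2}\ket\gamma$ has marginal at most $2e^x\1$ on $LB$. Complementary
marginals of a vector have the same nonzero eigenvalues, so
\[
  \tr_B\bigl[\rho_B^{-1/2}\gamma_M\,\rho_B^{-1/2}\bigr]\leq2e^x\1_{B'}.
\]
Let $\Pi$ be the spectral projector $\{\gamma_M>\delta\}$. Then
$\Pi\leq\gamma_M/\delta$, and the second claim follows from $2/\delta\leq e^x$.

The vector $(\1-\Pi)\ket\gamma$ has marginal at most $\delta\1$ on $M$, hence also on
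$L$. Therefore
\[
  \|(\1-\Pi)\ket{\varphi'}\|^2=\|\varphi_L^{1/2}(\1-\Pi)\ket\gamma\|^2
  \leq\delta\tr\varphi_L=\delta .
\]
The component of $\ket\varphi$ orthogonal to $\ket{\varphi'}$ has norm at most
$\sqrt\delta$, so $\|(\1-\Pi)\ket\varphi\|\leq2\sqrt\delta$.
\end{proof}

The eigenvalues of $\rho_B$ may be spread over arbitrarily many scales. The next
lemma says that coherence between distant scales can be removed with little damage
to $\rho$. This is what keeps the dimension out of our bounds.

\begin{lemma}
  \label{lem:dephase}
  There is a unital channel $\cD$ on $B$, equal to its own adjoint, such that
  $P(\cD(\rho),\rho)\leq3\sqrt\delta$ and, for every system $X$ and every operator
  $T$ on $XB$,
  \[
    \bigl\|\rho_B^{1/2}\,\cD(T)\,\rho_B^{-1/2}\bigr\|\leq e^{2x}\|T\|.
  \]
\end{lemma}
\begin{proof}
Imaginary powers of a positive operator are taken to be the identity on its kernel.
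We first show that for disjoint subsystems $U,V$ of $AA'BB'$ and real $t$,
\begin{equation}
  \label{eq:flow}
  \bigl\|\varphi_U^{it}\varphi_V^{it}\ket\varphi-\varphi_{UV}^{it}\ket\varphi\bigr\|^2
  \leq2|t|\bigl(I(U:V)_\varphi+1\bigr).
\end{equation}
Diagonalize $\varphi_{UV}=\sum_jp_j\proj{e_j}$ and
$\varphi_U\ox\varphi_V=\sum_kq_k\proj{f_k}$. As in~\cite{NS}, let $Y$ be the random
variable equal to $\log(p_j/q_k)$ with probability
$p_j|\langle e_j|f_k\rangle|^2$. Then $\EE Y=I(U:V)$ and $\EE e^{-Y}\leq1$, and the
left side of Eq.~(\ref{eq:flow}) is $\EE|e^{itY}-1|^2$. The bound follows from
$|e^{i\theta}-1|^2\leq2|\theta|$ and $|Y|\leq Y+e^{-Y}$.

Write $\alpha_t$ and $\beta_t$ for conjugation by $\rho_A^{it}$ and $\rho_B^{it}$,
and let $\theta_t=\sqrt{2c|t|}$. Apply Eq.~(\ref{eq:flow}) to $(U,V)=(A,BB')$ and to
$(B,AA')$. Powers of complementary marginals act identically on $\ket\varphi$, so
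the single vector
\[
  \varphi_{BB'}^{it}\ket\varphi=\varphi_{AA'}^{it}\ket\varphi
\]
is within $\theta_t$ of both $\rho_A^{-it}\varphi_{A'}^{it}\ket\varphi$ and
$\rho_B^{-it}\varphi_{B'}^{it}\ket\varphi$. Tracing out $A'B'$ gives
$P(\alpha_{-t}(\rho),\beta_{-t}(\rho))\leq2\theta_t$. Next,
$I(A:B)\leq I(A:BB')$, so Eq.~(\ref{eq:flow}) for $(A,B)$ gives
$P(\alpha_t\beta_t(\rho),\rho)\leq\theta_t$, that is,
$P(\beta_t(\rho),\alpha_{-t}(\rho))\leq\theta_t$. Together,
\[
  P(\beta_{2t}(\rho),\rho)=P(\beta_t(\rho),\beta_{-t}(\rho))\leq3\theta_t .
\]
Hence, for all real $t$,
\begin{equation}
  \label{eq:invariance}
  1-F(\beta_t(\rho),\rho)\leq9c|t|.
\end{equation}

Now define
\[
  \cD:=\int_{-\infty}^\infty g(t)\,\beta_t\,dt,\qquad
  g(t):=\frac{3x}{2\pi}\left(\frac{\sin xt}{xt}\right)^4 .
\]
Since $g$ is an even probability density, $\cD$ is a unital, self-adjoint channel.
Moreover,
\[
  \int|t|g(t)\,dt\leq\frac3{\pi x}\int_0^\infty\min(u,u^{-3})\,du\leq\frac1x .
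\]
The fidelity is concave in each argument, so Eq.~(\ref{eq:invariance}) gives
$1-F(\cD(\rho),\rho)\leq9c/x=9\delta$.

Finally, $g$ is entire and decays like $|t|^{-4}$ in horizontal strips, in which
$z\mapsto\rho_B^{iz}T\rho_B^{-iz}$ is analytic and bounded. Shifting the contour,
\[
  \rho_B^{1/2}\,\cD(T)\,\rho_B^{-1/2}=\int g(t+\tfrac i2)\,\beta_t(T)\,dt .
\]
As $|\sin x(t+\frac i2)|\leq e^{x/2}$ and $x\geq8$,
\[
  \int|g(t+\tfrac i2)|\,dt
  \leq\frac{3e^{2x}}{2\pi x^3}\int\frac{dt}{(t^2+\frac14)^2}
  =\frac{6e^{2x}}{x^3}\leq e^{2x}. \qedhere
\]
\end{proof}

For a bipartite vector $v$, not necessarily normalized, let $\|v\|_\pi$ be the sum
of its Schmidt coefficients, i.e.\ the trace norm of its coefficient matrix. This is
a norm, and local contractions do not increase it.

\begin{lemma}
  \label{lem:growth}
  Let $X$ and $N$ be any systems, and let $T$ be an operator on $XB$ with
  $\|T\|\leq1$. For every vector $v$ on $XMN$, across the cut $X:MN$,
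  \[
    \|\Pi\,\cD(T)\,v\|_\pi\leq e^{3x}\|v\|_\pi .
  \]
\end{lemma}
\begin{proof}
By the Schmidt decomposition and the triangle inequality, we may assume $v=u\ox w$
with unit vectors $u$ and $w$. Put $\tilde T=\rho_B^{1/2}\cD(T)\rho_B^{-1/2}$. In an
orthonormal basis of $B$,
\[
  \cD(T)=\sum_{k,l}t_{kl}\ox s_{kl},\qquad
  t_{kl}=\bra k\tilde T\rho_B^{1/2}\ket l,\qquad
  s_{kl}=\rho_B^{-1/2}\ket k\!\bra l ,
\]
where $t_{kl}$ acts on $X$. By Lemma~\ref{lem:dephase},
\[
  \sum_{k,l}\|t_{kl}u\|^2=\sum_l\bigl\|\tilde T\bigl(u\ox\rho_B^{1/2}\ket l\bigr)\bigr\|^2
  \leq e^{4x}\tr\rho_B=e^{4x}.
\]
By Lemma~\ref{lem:projector},
\[
  \sum_{k,l}\|\Pi s_{kl}w\|^2
  =\bra w\,\1_{BN}\ox\tr_B\bigl[\rho_B^{-1/2}\Pi\rho_B^{-1/2}\bigr]\ket w\leq e^{2x}.
\]
The Cauchy--Schwarz inequality now gives
$\|\Pi\cD(T)v\|_\pi\leq\sum_{k,l}\|t_{kl}u\|\,\|\Pi s_{kl}w\|\leq e^{3x}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
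\emph{Additivity.} Tensor products of purifications show that $J$ is subadditive.
Conversely, take any purification of $\rho_1\ox\rho_2$ on $A_1A_2A'B_1B_2B'$. Since
$A_1$ and $A_2$ are independent, strong subadditivity gives
\[
  I(A_1A_2:B_1B_2B')\geq I(A_1:B_1B_2B')+I(A_2:B_1B_2B'),
\]
and likewise with the parties exchanged. The same vector purifies each $\rho_i$, with
the other pair counted among the ancillas. Hence
$J(\rho_1\ox\rho_2)\geq J(\rho_1)+J(\rho_2)$. Each term in Eq.~(\ref{eq:J}) is at
most $I(AA':BB')=2S(AA')$, so $J\leq E_P$. By additivity, $J\leq E_P^\infty$.

\medskip
\emph{A product vector to start from.} Let $p=\bra\varphi\Pi\ket\varphi\geq\frac12$
and $\ket\psi=\Pi\ket\varphi/\sqrt p$. Then $P(\psi_{AB},\rho)\leq2\sqrt\delta$, so
the state $\tilde\rho:=\cD(\psi_{AB})$ satisfies
\begin{equation}
  \label{eq:tilde}
  P(\tilde\rho,\rho)\leq5\sqrt\delta .
\end{equation}
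The measurement $\{\Pi,\1-\Pi\}$ has the same outcome probabilities on
$\varphi_{AM}$ as on $\rho_A\ox\varphi_M$. Monotonicity of the relative entropy
therefore gives
\begin{equation}
  \label{eq:deficit}
  D(\psi_{AM}\|\rho_A\ox\psi_M)\leq\frac1pI(A:M)_\varphi\leq2c .
\end{equation}
Let $\ket\Omega$ be the tensor product of a purification of $\rho_A$ on $A\bar A$,
held by Alice, and a purification of $\psi_M$ on $M\bar M$, held by Bob. Note that
$\Pi\ket\Omega=\ket\Omega$.

\medskip
\emph{Passing one test.} For a Hermitian $T$ on $AB$ with $\|T\|\leq1$, define
\[
  H_T:=\Pi\,\cD(T)\,\Pi,\qquad Z_T(s):=\bra\Omega e^{sH_T}\ket\Omega,\qquad
  \ket{\xi^T}:=\frac{e^{xH_T}\ket\Omega}{\sqrt{Z_T(2x)}},\qquad
  \sigma^T:=\cD(\xi^T_{AB}).
\]
For states $\omega,\tau$ and Hermitian $G$ one has
$\log\tr\tau e^G\geq\tr\omega G-D(\omega\|\tau)$; to see this, measure in an
eigenbasis of $G$ and use Jensen's inequality and monotonicity. With
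Eq.~(\ref{eq:deficit}) this gives
\[
  \log Z_T(2x)\geq2x\bra\psi H_T\ket\psi-2c=2x\,(\tr T\tilde\rho-\delta).
\]
The function $\log Z_T$ is convex and vanishes at $0$, and $\ket{\xi^T}$ lies in the
range of $\Pi$. Hence
\begin{equation}
  \label{eq:onetest}
  \tr T\sigma^T=\bra{\xi^T}H_T\ket{\xi^T}=(\log Z_T)'(2x)
  \geq\frac{\log Z_T(2x)}{2x}\geq\tr T\tilde\rho-\delta .
\end{equation}

\medskip
\emph{Passing all tests.} The states $\sigma^T$ form a compact set, so their convex
hull is compact. By Eq.~(\ref{eq:onetest}) and the minimax theorem, some finite
mixture $\sigma=\sum_jq_j\sigma^{T_j}$ satisfies
\begin{equation}
  \label{eq:alltests}
  \|\tilde\rho-\sigma\|_1=\max_T\tr T(\tilde\rho-\sigma)\leq\delta .
\end{equation}
We have no useful bound on the number of terms, so the parties cannot afford to share
$j$. They do not need to, because neither $\Pi$ nor $\cD$ depends on it. We put $j$
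in a register $W$ held by Alice alone:
\[
  \ket\Xi:=\sum_j\sqrt{q_j}\,\ket j_W\ket{\xi^{T_j}}=e^{xH}\bigl(\ket v_W\ox\ket\Omega\bigr),
\]
where
\[
  H:=\Pi\,\cD\Bigl(\sum_j\proj j\ox T_j\Bigr)\Pi,\qquad
  \ket v:=\sum_j\sqrt{\frac{q_j}{Z_{T_j}(2x)}}\,\ket j .
\]
Then $\ket\Xi$ is a unit vector with $\cD(\Xi_{AB})=\sigma$. We have $\|H\|\leq1$,
and $\|v\|\leq e^x$ because $Z_T(2x)\geq e^{-2x}$. By Lemma~\ref{lem:growth} with
$X=WA\bar A$ and $N=\bar M$, each application of $H$ increases $\|\cdot\|_\pi$ by a
factor of at most $e^{3x}$.

\medskip
\emph{Reducing the Schmidt rank.} Let $k=\lceil6x\rceil$, and obtain $\ket{\Xi'}$
from $\ket\Xi$ by replacing $e^{xH}$ with its Taylor polynomial of degree $k$. Then
\begin{align*}
  \|\Xi-\Xi'\|&\leq e^x\sum_{m>k}\frac{x^m}{m!}\leq2^{-k}e^{3x}\leq e^{-x}\leq\delta,\\
  \|\Xi'\|_\pi&\leq e^x\sum_{m\leq k}\frac{x^m}{m!}\,e^{3xm}\leq e^{2x+3xk}=:\Gamma .
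\end{align*}
If $s_1\geq s_2\geq\ldots$ are the Schmidt coefficients of $\Xi'$, then
$\sum_{m>r}s_m^2\leq s_{r+1}\Gamma\leq\Gamma^2/r$. Keeping the
$r=\lceil\Gamma^2/\delta\rceil$ largest terms therefore gives a vector within
$\delta+\sqrt\delta\leq2\sqrt\delta<1$ of $\ket\Xi$. Let $\ket\zeta$ be its
normalization. The purified distance between $\zeta$ and $\Xi$ is the distance from
$\ket\Xi$ to the line through $\ket\zeta$, so it is at most $2\sqrt\delta$.

Since $\cD$ is a local channel, $\cD(\zeta_{AB})\in\cS_r$. By
Eqs.~(\ref{eq:alltests}) and~(\ref{eq:tilde}),
\[
  P(\cD(\zeta_{AB}),\rho)\leq2\sqrt\delta+\sqrt\delta+5\sqrt\delta=8\sqrt\delta .
\]
Choose $\delta=\e/64$, so that $x=64c/\e\geq64$. Then
\[
  Q_\e(\rho)\leq\log r\leq\log\frac2\delta+4x+6x(6x+1)\leq37x^2 .
\]
The infimum of $c$ over purifications is $1+4J(\rho)$, so the theorem holds with
$C=37\cdot256^2$.
\end{proof}

\medskip
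The theorem has a converse once we allow the state to be perturbed. For a function
$f$ on states, write $f^{[\e]}(\rho)=\inf\{f(\sigma):F(\rho,\sigma)\geq1-\e\}$.

\begin{corollary}
  \label{cor:chain}
  For every state $\rho_{AB}$ and $0<\e<1$,
  \[
    J^{[\e]}(\rho)\leq(E_P^\infty)^{[\e]}(\rho)\leq E_P^{[\e]}(\rho)\leq Q_\e(\rho)
    \leq16C\left(\frac{1+J^{[\e/4]}(\rho)}{\e}\right)^2 .
  \]
\end{corollary}
\begin{proof}
We have $J\leq E_P^\infty\leq E_P$ everywhere, and $E_P\leq\log r$ on $\cS_r$. If
$F(\rho,\sigma)\geq1-\e/4$, the triangle inequality for $P$ gives
$Q_\e(\rho)\leq Q_{\e/4}(\sigma)$. Now apply Theorem~\ref{thm:main} to $\sigma$.
\end{proof}

Without any perturbation, we can compare the two quantities studied
in~\cite{ChenWinter} at the price of a dependence on the dimension.

\begin{corollary}
  \label{cor:EP}
  For every state $\rho_{AB}$, with $d=\min(|A|,|B|)$,
  \[
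    E_P(\rho)\leq(C+4)\bigl[(1+E_P^\infty(\rho))\log d\bigr]^{2/3}.
  \]
\end{corollary}
\begin{proof}
We first show that, for $0<\e<1$,
\begin{equation}
  \label{eq:EPQ}
  E_P(\rho)\leq Q_\e(\rho)+2\e\log d+2 .
\end{equation}
(See~\cite[Lemma~3]{LLRWZ} for the analogue for entanglement of formation.) Say
$d=|A|$, and let $\log r=Q_\e(\rho)$. Take a purification $\ket\varphi$ of $\rho$ and
a unit vector $\ket\xi$ of Schmidt rank at most $r$ with
$|\langle\varphi|\xi\rangle|^2\geq1-\e$. The support $A_0$ of $\xi_{A'}$ has
dimension at most $rd$. Apply to $A'$ the isometry
\[
  \ket a\mapsto\ket a\ket\bot\quad(a\in A_0),\qquad
  \ket a\mapsto\ket\bot\ket a\quad(a\perp A_0),
\]
where $\ket\bot$ is a new basis vector, the first factor stays with Alice and the
second goes to Bob. This leaves the Schmidt rank of $\xi$ unchanged. It turns
$\varphi$ into a purification of Schmidt rank at most $d(rd+1)\leq2rd^2$, which
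therefore still has weight at least $1-\e$ on its $r$ largest Schmidt terms. Its
entanglement is at most $\log2+\log r+\e\log(2d^2)$, which proves
Eq.~(\ref{eq:EPQ}).

Let $y=1+E_P^\infty(\rho)$. If $y^2\geq\log d$, then
$E_P(\rho)\leq\log d\leq(y\log d)^{2/3}$. Otherwise, combine Eqs.~(\ref{eq:EPQ})
and~(\ref{eq:main}) with $\e=(y^2/\log d)^{1/3}$.
\end{proof}

Thus the most extreme form of non-additivity does not occur. A family of states on
$N+N$ qubits with $E_P=\Omega(N)$ has $E_P^\infty=\Omega(\sqrt N)$, and a family with
bounded $E_P^\infty$ has $E_P=O(N^{2/3})$.

\section{A direct product theorem}
\label{sec:product}
So far the preparation of many copies had to be asymptotically faithful. We now
remove this assumption. Strong converse bounds in terms of regularized R\'enyi
entanglements of purification were obtained for visible compression in~\cite{BK}.
The bound below involves only one copy, and its exponent depends neither on the state
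nor on the dimension.

\begin{theorem}
  \label{thm:product}
  Let $\rho_{AB}$ be a state, $0<\e<1$, and let $n,r$ be positive integers. Put
  $R=\frac1n\log r$. If $F_r(\rho^{\ox n})\geq4e^{-\e^2n/576}$, then
  \[
    Q_\e(\rho)\leq64C\left(\frac{1+R}{\e}\right)^2 .
  \]
\end{theorem}
\begin{proof}
Put $\eta=\e/24$ and $f=F_r(\rho^{\ox n})\geq4e^{-\eta^2n}$. It suffices to find a
state $\sigma$ with
\begin{equation}
  \label{eq:goal}
  \|\rho-\sigma\|_1\leq6\eta\quad\text{and}\quad J(\sigma)\leq2R+1 .
\end{equation}
Indeed, then $J^{[\e/4]}(\rho)\leq2R+1$, and Corollary~\ref{cor:chain} applies. We
find $\sigma$ by conditioning on the outcomes of tests on some of the copies, as in
proofs of parallel repetition~\cite{Raz,JPY}. We may assume that $\rho_A$ and
$\rho_B$ are invertible.

\medskip
\emph{A convex set.} For a unit vector $\chi$ on $AA'BB'$ let
\[
  \ell(\chi):=D(\chi_{ABB'}\|\rho_A\ox\chi_{BB'})+D(\chi_{BAA'}\|\rho_B\ox\chi_{AA'}).
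\]
Let $\cC$ be the set of states on $AB$ that have a purification with
$\ell\leq8R+4$. The first term of $\ell$ equals
\begin{equation}
  \label{eq:cond}
  I(A:BB')_\chi+D(\chi_A\|\rho_A)=-S(A|BB')_\chi-\tr\chi_A\log\rho_A ,
\end{equation}
and similarly for the second. The left side shows that $J\leq2R+1$ on $\cC$. The
right side shows that $\cC$ is convex: for the vector
$\sum_j\sqrt{q_j}\ket{\chi_j}\ket j\ket j$, with one copy of $j$ added to each
ancilla, $\ell$ equals $\sum_jq_j\ell(\chi_j)$.

We will show that for every $0\leq T\leq\1$ on $AB$ there is $\sigma^T\in\cC$ with
\begin{equation}
  \label{eq:testC}
  \tr T\sigma^T\geq\tr T\rho-2\eta .
\end{equation}
By the minimax theorem, the closure of $\cC$ then contains a state within $4\eta$ of
$\rho$ in trace norm, and Eq.~(\ref{eq:goal}) follows.

\medskip
\emph{The $n$-copy vector.} Choose a purification of $\rho^{\ox n}$ with weight $f$
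on its $r$ largest Schmidt terms, and let $\ket\xi$ be its normalized truncation to
these terms. Now write $M=B^nB'$ for all of Bob's systems. The truncation can be
performed by a projector $\Lambda$ on $M$ of rank at most $r$, so
$\xi_{A^n}\leq\rho_A^{\ox n}/f$. Every positive operator $\omega$ on $X\ox\CC^r$
satisfies $\omega\leq r\,\omega_X\ox\1$, as one sees by averaging over the $r^2$ Weyl
unitaries. Hence
\begin{equation}
  \label{eq:dominated}
  \xi_{A^nM}\leq\frac rf\,\rho_A^{\ox n}\ox\Lambda .
\end{equation}
The same holds with the parties exchanged.

Fix $T$, and measure each pair $A_iB_i$ with Kraus operators $K_1=\sqrt T$ and
$K_0=\sqrt{\1-T}$. Let $\mu$ be the law of the outcome string $z\in\{0,1\}^n$ for the
input $\xi$, and let
\[
  \cE:=\Bigl\{z:\frac1n\sum_iz_i\geq\tr T\rho-\eta\Bigr\}.
\]
For the input $\rho^{\ox n}$, the complement of $\cE$ has probability at most
$e^{-2\eta^2n}$ by Hoeffding's inequality. Monotonicity of the fidelity gives
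$\sqrt f\leq\sqrt{\mu(\cE)}+e^{-\eta^2n}$, so $\mu(\cE)\geq e^{-\eta^2n}$. The
conditional law $\nu=\mu(\,\cdot\,|\cE)$ therefore has $D(\nu\|\mu)\leq\eta^2n$.

Make three independent random choices: a uniform ordering of the $n$ positions, a
uniform $k\in\{0,\ldots,\lceil n/2\rceil-1\}$, and a string $z$ with law $\nu$. Let
$U$ be the set of the first $k$ positions, and let $i$ be the next one. Define the
unit vector
\[
  \ket\chi:=\frac1{\sqrt{\mu(z_U)}}\Bigl(\bigotimes_{l\in U}K_{z_l}\Bigr)\ket\xi ,
  \qquad\text{and put}\qquad\sigma^T:=\EE\,\chi_{A_iB_i}.
\]
We regard $\chi$ as a purification of $\chi_{A_iB_i}$, with each party's remaining
systems as its ancilla.

\medskip
\emph{The state $\sigma^T$ passes the test.} We have
$\tr T\chi_{A_iB_i}=\mu(z_i=1|z_U)$. By the chain rule, the relative entropy between
the conditional laws of $z_i$ given $z_U$ under $\nu$ and under $\mu$ has expectation
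at most $\eta^2n/\lceil n/2\rceil\leq2\eta^2$. The inequalities of Pinsker and Jensen
then give
\[
  \tr T\sigma^T\geq\EE\,\nu(z_i=1|z_U)-\eta=\EE z_i-\eta\geq\tr T\rho-2\eta ,
\]
because $i$ is uniform and independent of $z\in\cE$. This is Eq.~(\ref{eq:testC}).

\medskip
\emph{The state $\sigma^T$ lies in $\cC$.} Let $V$ be the complement of $U$, so that
$|V|\geq n/2$. The Kraus operators are contractions acting on $A_UM$. Applying them
to Eq.~(\ref{eq:dominated}) and tracing out $A_U$, we obtain a state $\omega_M$ with
\[
  \chi_{A_VM}\leq\frac{r^2}{f\mu(z_U)}\,\rho_A^{\ox V}\ox\omega_M .
\]
It follows that
\[
  \sum_{l\in V}D(\chi_{A_lM}\|\rho_A\ox\chi_M)
  \leq D(\chi_{A_VM}\|\rho_A^{\ox V}\ox\chi_M)
  \leq D(\chi_{A_VM}\|\rho_A^{\ox V}\ox\omega_M)
  \leq\log\frac{r^2}{f\mu(z_U)} .
\]
The first step uses Eq.~(\ref{eq:cond}) and $S(A_V|M)\leq\sum_lS(A_l|M)$. Now
$\log(1/f)\leq\eta^2n$, and for each fixed $U$,
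\[
  \EE_{z\sim\nu}\log\frac1{\mu(z_U)}=S(\nu_U)+D(\nu_U\|\mu_U)\leq\frac n2\log2+\eta^2n .
\]
Given $U$ and $z$, the position $i$ is uniform in $V$. Therefore
\[
  \EE\,D(\chi_{A_iM}\|\rho_A\ox\chi_M)\leq4R+4\eta^2+\log2\leq4R+2 .
\]
The same estimate holds with the parties exchanged, so $\EE\,\ell(\chi)\leq8R+4$.
Recording the random choices in both ancillas, as above, gives a purification of
$\sigma^T$ with $\ell\leq8R+4$.
\end{proof}

\medskip
We spell out the consequence for visible compression. A source emits the state
$\rho_a$ with probability $p_a$, where $a$ lies in a finite alphabet and is known to
the encoder. An unassisted code of length $n$ and dimension $r$ consists of states
$\tau_{a^n}$ on $\CC^r$ and a decoding channel $\cR$. Its average fidelity is
$\sum_{a^n}p_{a^n}F(\rho_{a^n},\cR(\tau_{a^n}))$, where $p_{a^n}$ and $\rho_{a^n}$
are the products over the $n$ letters.

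\begin{corollary}
  \label{cor:visible}
  Let $0<\e<1$. If a source has an unassisted code of length $n$, dimension $e^{nR}$
  and average fidelity at least $2e^{-\e^2n/1152}$, then it has an unassisted code of
  length one, average fidelity at least $1-\e$ and dimension $r$, where
  $\log r\leq64C(1+R)^2/\e^2$.
\end{corollary}
\begin{proof}
Let $\rho=\sum_ap_a\proj a\ox\rho_a$. The state
$\sum_{a^n}p_{a^n}\proj{a^n}\ox\cR(\tau_{a^n})$ has a purification of Schmidt rank at
most $e^{nR}$, in which Alice holds the purifying systems of the $\tau_{a^n}$. Since
$\sqrt F\geq F$, its fidelity with $\rho^{\ox n}$ is at least the square of the
average fidelity. Theorem~\ref{thm:product} gives $\sigma\in\cS_r$ with
$F(\rho,\sigma)\geq1-\e$ and $r$ as stated.

Bob's part of $\sigma$ is the output of a channel $\cR'$ acting on $\CC^r$. Measuring
Alice's register thus gives a state $\sum_aq_a\proj a\ox\cR'(\tau_a)$, and does not
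decrease the fidelity with $\rho$. By the Cauchy--Schwarz inequality,
\[
  1-\e\leq\Bigl(\sum_a\sqrt{p_aq_aF(\rho_a,\cR'(\tau_a))}\Bigr)^2
  \leq\sum_ap_aF(\rho_a,\cR'(\tau_a)). \qedhere
\]
\end{proof}

In particular, a source that can be compressed to $R$ qubits per signal in long
blocks can be compressed one signal at a time, at any fixed average fidelity below
one, to $O((1+R)^2)$ qubits, however large the signal states are.

For a classical distribution, the exact cost of preparation is the logarithm of the
positive semidefinite (psd) rank of its probability matrix, up to
rounding~\cite[Theorem~2]{JSWZ}. Measuring both outputs in
Theorem~\ref{thm:product} therefore gives the following. If a distribution of psd
rank $e^{nR}$ has fidelity at least $4e^{-\e^2n/576}$ with $p_{XY}^{\ox n}$, then a
distribution of psd rank $\exp O((1+R)^2/\e^2)$ has fidelity at least $1-\e$ with
$p_{XY}$.

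\section{Discussion and conclusions}
\label{sec:conclusion}
Chen and Winter~\cite{ChenWinter} asked for a tractable expression for $E_P^\infty$,
in the spirit of Wyner's formula for the randomness cost of a classical
distribution~\cite{Wyner}. We have not found an exact one. What
Corollary~\ref{cor:chain} provides is an additive quantity, defined on a single copy,
that determines the asymptotic and the single-copy cost up to a square and a small
perturbation of the state, with constants depending only on the size of the
perturbation. We have no bound on the ancilla dimensions in Eq.~(\ref{eq:J}), and we
make no claim that $J$ is computable.

Theorem~\ref{thm:main} can also be read as a way of removing entanglement. However
large a shared state is, if each party's output has little mutual information with
the other party's laboratory, then a small shared state produces nearly the same
outputs. This contrasts with one-way communication complexity on worst-case inputs,
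where shared entanglement can give exponential savings~\cite{AKLN}.

We do not know whether the square is needed. The first power is. Take $\e<\frac14$
and a pure state with one Schmidt weight $1-2\e$ and $m$ Schmidt weights $2\e/m$. It
has $E_P^\infty\leq\log2+2\e\log m$ and $Q_\e\geq\log(m/2)$. So the best exponent of
$(1+E_P^\infty)/\e$ in Eq.~(\ref{eq:main}) lies between $1$ and $2$. In our proof the
square is the product of the degree of a polynomial and the entanglement created by
each factor. A bound linear in $1+J$, applied to $\rho^{\ox n}$ together with
Eq.~(\ref{eq:EPQ}), would show that $J$ approximates $E_P^\infty$ itself, up to a
factor depending only on $\e$ and an additive term $2\e\log d$.

Finally, Theorem~\ref{thm:product} gives exponential decay of the fidelity only at
rates below a threshold of order $\e\sqrt{Q_\e}$. It does not decide whether the
fidelity must tend to zero at every rate below $E_P^\infty$.

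\end{document}
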